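\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Upd}{Update}
\newcommand{\Rc}{R_{\mathrm{cen}}}
\newcommand{\Ri}{R_{\mathrm{ind}}}

\begin{document}

\title{Keeping Worker Context Local Costs a\\ Constant Factor: A Minimax Index Theorem\\ for Hierarchical Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile crowdsourcing platform has to learn which workers to select, although the contexts that determine their performance stay on their devices. Klos, Tekin, van der Schaar and Klein proposed that each device should learn on its own and report one number per task. We determine, up to a constant factor, what this architecture costs. Each worker may have an arbitrary class of performance models and arbitrary fees for quality assessment. Contexts, availability and prices are chosen adaptively. We construct a policy in which each device sends one randomized bid and the platform takes the highest bids net of prices. Its worst-case regret is at most 44 times that of the best centralized algorithm, for all model classes, numbers of workers and horizons. We also show that the centralized minimax regret is given, up to universal constants, by one scalar equation in which every worker appears separately. For H\"older continuous performance, we obtain the exact order of the regret in the horizon, the number of workers, the task size and the assessment fee. Finally, we show that no deterministic index has the same universal guarantee.
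\end{abstract}

\section{Introduction}

In \textit{mobile crowdsourcing}, a platform (MCSP) hands incoming tasks to mobile workers. How well a worker performs depends on the task and on personal circumstances, such as location or activity. This dependence has to be learned from quality assessments, which may be expensive. The personal circumstances are known to the worker's device, and there are good reasons not to upload them.

Klos, Tekin, van der Schaar and Klein~\cite{Klos} proposed a hierarchical architecture for this problem. A \textit{local controller} (LC) on each device learns about its own worker and sends one scalar per task. The MCSP selects workers from these scalars. For H\"older continuous performance, they proved sublinear regret with respect to an oracle that knows all expected performances.

That result leaves open how much is lost through the architecture itself. A central learner sees all contexts and all data. It can explore one worker because of what it knows about the others, and it can coordinate its random choices across workers. Standard algorithms for general model classes do compute one joint exploration distribution~\cite{FR,QZ}. An LC has to commit to its report without knowing who else is available.

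We show that the loss is at most a constant factor, whatever the performance models are. Consider $W$ workers and $T$ tasks, each for at most $m$ workers. Let $\Rc$ be the minimax regret of centralized algorithms, and $\Ri$ that of policies which rank one local bid per worker. We attach to worker $i$ a function $V_i$, the value of a game that involves this worker alone, and prove
\begin{equation}\label{eq:main}
\tfrac14\,\mu^* mT\le \Rc\le \Ri\le 11\,\mu^* mT,
\end{equation}
where $\mu^*$ is the unique solution of
\begin{equation}\label{eq:fix}
\sum_{i=1}^W V_i(\mu)=\mu mT .
\end{equation}

Our contributions are the following. $(i)$~We turn any strategies for the single-worker games into LCs whose guarantees add up. The number of messages is the same as in~\cite{Klos}. $(ii)$~We prove a matching lower bound for every centralized algorithm and every collection of model classes. No smoothness, linearity, convexity or finiteness of the classes is assumed, and~\eqref{eq:main} contains no logarithms. $(iii)$~For H\"older classes, we determine the order of the minimax regret. The exponent of $T$ in~\cite{Klos} is optimal when assessments have a constant fee, while the factor $W^2\log T$ is not. $(iv)$~We show that randomization is necessary, which excludes all deterministic upper confidence bound rules.

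The minimax regrets in~\eqref{eq:main} allow worker-specific prices and arrivals that react to earlier assignments. The general lower bound uses both. The upper bound also covers the fixed arrival sequences and the price-free objective of~\cite{Klos}, and for H\"older classes we give a lower bound in that setting as well.

Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:model} sets up the model. The algorithm is presented in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:an}. Sec.~\ref{sec:con} closes with open questions. The main proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\begin{table*}[!t]
\renewcommand{\arraystretch}{1.15}
\caption{Optimality guarantees in related work.}
\label{tab}
\centering
\begin{tabular}{|l|l|c|l|}
\hline
 & Models & Local learning & Guarantee\\ \hline
\cite{Klos} & H\"older & Yes & Sublinear regret\\ \hline
\cite{QZ} & General & No & Optimal for the worst class of a given size\\ \hline
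\cite{DEC,Assouad} & General & No & Bounds for every class, with a class-dependent gap\\ \hline
\cite{Gittins} & Independent priors & Yes & Optimal discounted reward, one play, no arriving contexts\\ \hline
This work & One arbitrary class per worker & Yes & Minimax regret within a factor $44$ for all classes\\ \hline
\end{tabular}
\end{table*}

Table~\ref{tab} summarizes the closest results. The architecture and the concern with assessment costs are taken from~\cite{Klos}. Contextual bandits with several plays and changing arms were studied further under smoothness assumptions in~\cite{CXL,NET}. Learning without sending contexts was studied for a shared linear model in~\cite{Hanna}, and paid observations for finitely many arms in~\cite{Seldin}. Each of these works treats a specific model, whereas we compare local and central learning for all per-worker models at once.

For a general class $\mathcal F$, regret can be bounded through the eluder dimension~\cite{RVR} or through online regression~\cite{FR}. Qin and Zhang~\cite{QZ} recently obtained $O(\sqrt{mWT\log|\mathcal F|})$ for combinatorial selection. This is optimal for some classes and loose for others. The decision-estimation coefficient~\cite{DEC,Assouad} gives upper and lower bounds for every class, but in general they differ by a measure of the size of the class. These works allow arms to share parameters. We assume, as does~\cite{Klos}, that the workers' models are unrelated, and we obtain a characterization up to a universal constant.

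Index policies go back to Gittins~\cite{Gittins}. Calibrating one arm against a price, and relaxing a capacity constraint with a multiplier, are ideas from that theory~\cite{Gittins,Weber,Whittle}. Related decompositions give constant-factor approximations of Bayesian \emph{reward}~\cite{GM}. Such an approximation permits linear regret, whereas our factor applies to the regret itself.

Our single-worker game is a priced and noisy form of apple tasting~\cite{HLL}. Chase and Mehalel~\cite{CM} separated deterministic from randomized apple tasting, and Proposition~\ref{prop} adapts their argument with phases. Our MCSP runs a sealed-bid auction. Learning to bid with unknown values is studied in~\cite{WPR}, and incentives in contextual procurement in~\cite{CFZ}. Our LCs are cooperative. Charging lost welfare to individual bidders is familiar from the price of anarchy~\cite{ST}, but we need an additive inequality (Lemma~\ref{lem:auction}). Our lower bound uses the threshold argument for prophet inequalities~\cite{SC}.

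\section{System Model}\label{sec:model}

\subsection{Mobile Crowdsourcing Platform}
There are $W$ workers and $T$ tasks, and $1\le m\le W$. Task $t$ arrives with a set $\mathcal W_t$ of available workers and a quota $m_t\le m$. Each $i\in\mathcal W_t$ has a joint personal and task context $x_{t,i}$, from an arbitrary nonempty set $\mathcal X_i$. It also has a price $e_{t,i}\in[0,1]$, such as a wage, which the MCSP knows. The MCSP selects $S_t\subseteq\mathcal W_t$ with $|S_t|\le m_t$.

\subsection{Worker Performance and Quality Assessment}
Worker $i$ has an unknown model $f_i$ from a known nonempty class $\mathcal F_i$. Every combination of models is possible. A model $f$ specifies the expected performance $\theta_f(x)\in[0,1]$ in each context $x$.

For a selected worker, one chooses an \textit{assessment mode} $k$ from a finite set $\mathcal K_i$ and pays a fee $\kappa_i(k)\ge0$. There is a mode $0$ with $\kappa_i(0)=0$. One then observes a \textit{result} from a finite set $\mathcal Y_i$. It is drawn, with fresh independent randomness, from a distribution $P_f(\cdot|x,k)$ that is also specified by the model. For example, mode $0$ may reveal whether the worker accepted the task, and a paid mode may add a rating. Ordinary bandit feedback is the case of a single mode. No relation between $P_f$ and $\theta_f$ is assumed.

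\subsection{Problem Formulation}
A \textit{scenario} consists of models $f_1,\dots,f_W$ and a rule that determines each arrival from the earlier selections, modes and results. Thus a battery may drain because its owner was selected. With $u_{t,i}:=\theta_{f_i}(x_{t,i})-e_{t,i}$, the regret is
\begin{align*}
R(T):=\E\sum_{t=1}^T\Bigl[&\max_{S\subseteq\mathcal W_t,\,|S|\le m_t}\sum_{i\in S}u_{t,i}\\
&-\sum_{i\in S_t}\bigl(u_{t,i}-\kappa_i(k_{t,i})\bigr)\Bigr].
\end{align*}
With zero prices and fees, this is the regret of~\cite{Klos}.

A \textit{centralized algorithm} sees all arrivals and results, and chooses workers and modes by any randomized rule. An \textit{index policy} is restricted as follows.
\begin{enumerate}
\item The LC of each available worker sends a bid $b_{t,i}$ from a fixed finite set of numbers. It uses only its own context, its own past and private randomness.
\item The MCSP selects the workers with the largest nonnegative net bids $b_{t,i}-e_{t,i}$, up to $m_t$ of them. Ties are broken by worker number.
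\item Each selected LC is told its \textit{threshold}, the smallest bid in the set with which it would have been selected. It chooses the mode, and only it sees the result.
\end{enumerate}
Let $\Rc$ and $\Ri$ be the infimum of the worst-case regret over centralized algorithms and over index policies, respectively. Clearly $\Rc\le\Ri$.

\section{A Hierarchical Index Learning Algorithm}\label{sec:alg}

We call the algorithm \textit{Hierarchical Index Learning} (HIL). It is built from strategies for the following \textit{price game}, which concerns one worker and has a parameter $\mu\in[0,1]$. We drop the index $i$ and write $a^+=\max\{a,0\}$.

A seller fixes $f\in\mathcal F$ and adaptively makes at most $T$ offers $(x,z)\in\mathcal X\times[0,1]$. A buyer, who does not know $f$, either rejects an offer ($a=0$), or accepts it ($a=1$), chooses a mode $k$ and sees the result. The buyer's loss for the offer is
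\begin{equation}\label{eq:loss}
\ell=(\theta_f(x)-z-\mu)^+ + a\,\bigl(z-\theta_f(x)+\kappa(k)\bigr).
\end{equation}
This is the regret relative to an oracle that pays a surcharge $\mu$ on each purchase. A buyer strategy \textit{guarantees} $C$ if its expected total loss is at most $C$ against every $f$ and every seller. Let $V(\mu)$ be the infimum of these $C$.

The function $V$ is nonnegative, nonincreasing and $T$-Lipschitz, and $V(1)=0$. Hence~\eqref{eq:fix} has a unique solution $\mu^*\in[0,1)$.

An LC receives no threshold when it is not selected. We therefore first convert a strategy into one whose state changes only upon acceptance.

\begin{Lemma}[Stationary form of a buyer]\label{lem:buyer}
Suppose a strategy guarantees $C$, and let $\delta=C/T$. Then there are a set of states with an initial state $s_0$, numbers $p(s,x,z)\in[0,1]$, and a randomized procedure $\Upd(s,x,z)$ that chooses a mode $k$, observes one result in context $x$, and returns a state $s'$. None of these depends on $f$. For each $f$ there is a finite nonnegative function $U_f$ on states with $U_f(s_0)\le C$, such that for all $s,x,z$,
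\begin{equation}\label{eq:drift}
(\theta_f(x)-z-\mu)^+ + p\,(z-\theta_f(x))\le\delta+p\,G,
\end{equation}
where $p=p(s,x,z)$ and $G=U_f(s)-\E[U_f(s')+\kappa(k)]$.
\end{Lemma}

The construction is explicit (Appendix~\ref{app:upper}). The buyer imagines that the same offer is repeated until it accepts. Then $1/p$ is the expected number of offers, and $\Upd$ carries out the final acceptance.

Fix $\mu\in(0,1]$ and let $\Gamma=\{0,\mu,2\mu,\dots\}\cap[0,1]$. Bids lie in $\Gamma\cup\{-\mu\}$, and the bid $-\mu$ never wins. The LCs run Alg.~\ref{alg:lc}, and the MCSP follows steps 2 and 3 of an index policy.

\begin{algorithm}
\caption{HIL at the LC of one worker.}\label{alg:lc}
\begin{algorithmic}[1]
\State $s\gets s_0$
\For{each task for which the worker is available}
\State Observe $x$ and write $p(z)=p(s,x,z)$ for $z\in\Gamma$
\State $q(z)\gets\max\{p(z'):z'\in\Gamma,\ z'\ge z\}$ for $z\in\Gamma$
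\State Send a bid $b$ with $\Pr(b\ge z)=q(z)$ for all $z\in\Gamma$
\If{selected, with threshold $z$}
\State $w\gets\max\{z'\in\Gamma:p(z')\ge q(z)/2\}$
\State Do exactly one of the following:
\State \quad with probability $\frac{2p(z)}{3q(z)}$, $s\gets\Upd(s,x,z)$
\State \quad with probability $\frac13$, $s\gets\Upd(s,x,w)$
\State \quad otherwise, use mode $0$ and keep $s$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The two updates serve different purposes. The update at the threshold $z$ limits how long a good worker can bid too low. This is not enough, because a mediocre worker can block a better one with a high bid while facing only a low threshold. The update at $w$, a median of the LC's winning bids, limits such overbidding.

\section{Theoretical Analysis}\label{sec:an}

\subsection{Upper Bound on Regret}

\begin{Theorem}[Bound for HIL]\label{thm:upper}
Let $\mu\in(0,1]$, and let LC $i$ run Alg.~\ref{alg:lc} with a strategy that guarantees $C_i$ in its price game with parameter $\mu$. Then, in every scenario,
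\[
R(T)\le 4\mu mT+7\sum_{i=1}^W C_i .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:upper}. An LC needs only its own class and fees, the horizon $T$ and the common number $\mu$. The same bound holds if the feasible sets of each task form a matroid of rank at most $m$ and the MCSP selects greedily. This covers, for example, regional quotas.

\subsection{Lower Bound and Optimality}

\begin{Theorem}[Minimax index theorem]\label{thm:main}
For all classes $\mathcal F_1,\dots,\mathcal F_W$, all modes and fees, and all $m$ and $T$,
\[
\tfrac14\,\mu^* mT\le \Rc\le \Ri\le 11\,\mu^* mT .
\]
In particular, $\Ri\le44\,\Rc$.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. The theorem reduces the $W$-worker problem to $W$ single-worker problems, also for a designer who does not need local learning. For instance, if all workers have the same class and fees, then the optimal regret per slot, $\Rc/(mT)$, depends on $W$ and $m$ only through $W/m$, up to the factor $44$.

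The bids have to be random.

\begin{Proposition}[Deterministic rules are not universal]\label{prop}
For $T=r^4$ with $r\in\mathbb N$, and $W=m=1$, there is a class with free, noiseless feedback for which $\Rc\le3\sqrt T$, while every deterministic algorithm has worst-case regret at least $T^{3/4}/4$.
\end{Proposition}

The proof is in Appendix~\ref{app:det}.

\subsection{H\"older Continuous Performance}

Let every worker have context space $[0,1]^D$ and the class of all $\theta:[0,1]^D\to[0,1]$ with $|\theta(x)-\theta(x')|\le L\|x-x'\|^\alpha$, where $L>0$ and $0<\alpha\le1$. Mode $0$ reveals nothing. Mode $1$ costs $\kappa\ge0$ and returns a bit with mean $\theta(x)$. Any observed performance in $[0,1]$ can be rounded randomly to such a bit. Put
\[
\Lambda=1+\ln\frac Wm,\qquad \xi=\frac{W\Lambda}{mT}.
\]

\begin{Theorem}[Exact order for H\"older classes]\label{thm:holder}
Up to factors that depend only on $L,\alpha,D$, both $\Rc$ and $\Ri$ equal
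\[
mT\,\min\Bigl\{1,\ \xi^{\frac{\alpha}{2\alpha+D}}+(\kappa\xi)^{\frac{\alpha}{3\alpha+D}}\Bigr\}.
\]
For arrival sequences fixed in advance, the lower bound holds with $\Lambda$ replaced by $1$. If $W\ge2m$, both lower bounds hold with all prices equal to zero.
\end{Theorem}

The proof, with an explicit buyer, is in Appendix~\ref{app:holder}. For $\kappa=1$ and $\xi\le1$, the order is
\[
(W\Lambda)^{\frac{\alpha}{3\alpha+D}}(mT)^{\frac{2\alpha+D}{3\alpha+D}},
\]
compared with the bound $O(W^2T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$ of~\cite{Klos}. For $\kappa=0$, the exponent of $T$ drops to the familiar $(\alpha+D)/(2\alpha+D)$.

\subsection{Storage and Communication Requirements}

An LC stores the state of its buyer strategy and an offer counter. After the task has been announced, each available LC sends one number and each selected LC receives one. These numbers take at most $1/\mu+2$ values. Choosing $\mu=\max\{\mu^*,1/(mT)\}$ limits each message to $\lceil\log_2(mT+2)\rceil$ bits and adds at most $4$ to the regret bound.

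Each $p(s,x,z)$ can be computed from at most $2T$ action distributions of the buyer strategy. We do not claim that an optimal buyer is efficiently computable for every class. As in~\cite{Klos}, contexts are never transmitted, but the messages depend on them.

\subsection{Worker Quality Assessment Requirements}

Since the fees are arbitrary, the entire trade-off between regret and the number of assessments is preserved. Call each use of a mode $k\neq0$ an assessment.

\begin{Corollary}[Regret versus assessments]
Suppose that, in every scenario, some centralized algorithm has regret at most $R>0$, not counting fees, and makes at most $A>0$ assessments in expectation. Then an index policy achieves the same with $88R$ and $88A$.
\end{Corollary}
\begin{IEEEproof}
Set the fee of every assessment to $R/A$. Then $\Rc\le2R$. By Theorems~\ref{thm:upper} and~\ref{thm:main}, HIL with a suitable $\mu$ and optimal buyers has regret at most $88R$, fees included. Both parts of this regret are nonnegative.
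\end{IEEEproof}

\section{Conclusion}\label{sec:con}

When workers have unrelated models, one randomized number per worker and task suffices to match the centralized minimax regret up to a universal constant. That regret is determined by the single-worker values through~\eqref{eq:fix}. We have not optimized the factor $44$. It remains open whether a constant factor holds for all classes when the benchmark is restricted to fixed arrival sequences or to zero prices.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We construct the stationary buyer, prove an inequality for a single auction, and then combine the two.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:buyer}]
View the strategy as a map from transcripts and offers to distributions over actions, and restart it after every block of $T$ offers. A state is the transcript of the current block, and $s_0$ is the empty transcript. Define
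\[
U_f(s)=\sup\ \E\sum_{t=1}^{\nu}(\ell_t-\delta),
\]
where play starts in $s$, and the supremum is over adaptive sellers whose number $\nu\ge0$ of offers is bounded. Then $U_f\ge0$.

From $s_0$, each block that is begun has conditional expected loss at most $C$. So the expected total loss is at most $C\,\E\lceil\nu/T\rceil\le C+\delta\E\nu$, and $U_f(s_0)\le C$. From any other state, a restart occurs within $T$ offers of bounded loss. Hence $U_f$ is finite.

Fix $s,x,z$, and put $\theta=\theta_f(x)$ and $g=(\theta-z-\mu)^+$. Suppose first that the strategy, started in $s_0$, rejects $T$ copies of $(x,z)$ with probability one. Then $Tg\le C$ for every $f$. So~\eqref{eq:drift} holds with $p=0$ and any update.

Otherwise, start in $s$ and repeat the offer until the first acceptance, at offer number $\tau$. Every fresh block contains an acceptance with the same positive probability, so $\E\tau<\infty$. No result is observed before that acceptance. Hence the process up to the choice of the mode $k$ does not depend on $f$. Let $\Upd$ simulate this process, observe one real result in mode $k$, and return the next state $s'$. Only finitely many $s'$ are possible. Let $p=1/\E\tau$.

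Consider the seller that repeats the offer at most $n$ times and, after an acceptance, continues nearly optimally from $s'$. It shows that
\begin{align*}
U_f(s)\ge{}&(g-\delta)\,\E\min\{\tau,n\}\\
&+\E\bigl[I_{\{\tau\le n\}}\bigl(z-\theta+\kappa(k)+U_f(s')\bigr)\bigr].
\end{align*}
Letting $n\to\infty$ and multiplying by $p$ gives~\eqref{eq:drift}.
\end{IEEEproof}

\begin{Lemma}[Loss in one auction]\label{lem:auction}
Let bidders have fixed values $v_i\in\mathbb R$ and independent, finitely supported bids $\beta_i$. Let $S$ consist of the bidders with the largest nonnegative bids, up to $m$ of them, with a fixed order for ties. Let $\lambda_i$ be the infimum of the bids with which $i$ wins, given the other bids $\beta_{-i}$. Let $\omega_i$ be a function of $\beta_{-i}$ such that
\[
\Pr(\beta_i\le\omega_i\mid\beta_{-i},\,i\in S)\ge\tfrac12
\]
whenever the condition has positive probability. Then
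\begin{align*}
&\max_{|S'|\le m}\sum_{i\in S'}v_i-\E\sum_{i\in S}v_i\\
&\qquad\le\E\Bigl[2\sum_{i\notin S}(v_i-\lambda_i)^+ +\sum_{i\in S}(\omega_i-v_i)^+\Bigr].
\end{align*}
\end{Lemma}

\begin{IEEEproof}
Add $m$ dummy bidders with $v=\beta=\omega=0$, placed last for ties. A losing dummy has $\lambda\ge0$, so dummies contribute nothing to either side. Now $S$ has exactly $m$ elements, and so does some fixed optimal set $S^*$. For each possible $S$, fix a bijection $\pi_S:S\setminus S^*\to S^*\setminus S$. We use two facts.

(a) Given $\beta_{-j}$, the set $S$ is the same for all winning bids of $j$.

(b) If $i=\pi_S(j)$, then $\lambda_i\le\beta_j$, since $i$ would win by outbidding $j$.

Fix $j\notin S^*$ and condition on $\beta_{-j}$ and $j\in S$. By (a), this determines $i=\pi_S(j)$. By (b), $\lambda_i\le\omega_j$ with conditional probability at least $1/2$. Hence
\begin{align*}
v_i-v_j&\le(v_i-\omega_j)^+ +(\omega_j-v_j)^+\\
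&\le2\,\E\bigl[(v_i-\lambda_i)^+\mid\beta_{-j},\,j\in S\bigr]+(\omega_j-v_j)^+ .
\end{align*}
Take the expectation over the event $j\in S$ and sum over $j\notin S^*$. Since $\pi_S$ is a bijection, the left sides add up to the expected loss, and each loser is charged at most once.
\end{IEEEproof}

For a matroid of rank at most $m$, add the dummies as free elements and truncate to rank $m$. Then $S$ and $S^*$ are bases, and greedy selection satisfies (a). By Brualdi's exchange theorem~\cite{Brualdi}, $\pi_S$ can be chosen so that $S-j+\pi_S(j)$ is a basis for every $j\in S\setminus S^*$. This gives (b). The rest of this appendix then applies without change.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a task $t$ and condition on its arrival and on the entire past. For available $i$, let
\[
v_i=u_{t,i}-2\mu,\qquad\beta_i=b_{t,i}-e_{t,i}.
\]
The bids are conditionally independent. Let $d_{t,i}$ be the decrease of $U_{f_i}$ during this task minus the fee paid for worker $i$. It is zero if $i$ is not selected. Let $\delta_i=C_i/T$.

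Fix an available $i$ and condition also on $\beta_{-i}$. Write $\theta=\theta_{f_i}(x_{t,i})$ and $e=e_{t,i}$. Let $Q_i$ be the term of $i$ on the right side of Lemma~\ref{lem:auction}, with $\omega_i$ as chosen below. We claim that
\begin{equation}\label{eq:claim}
\E Q_i\le4\delta_i+3\,\E d_{t,i}+4\mu\Pr(i\in S_t).
\end{equation}

If no bid in $\Gamma$ wins, then $\lambda_i+e\ge\max\Gamma>1-\mu$. So $Q_i=d_{t,i}=0$, and~\eqref{eq:claim} holds.

Otherwise, let $z$ be the smallest winning bid in $\Gamma$, and let $q=q(z)=\Pr(i\in S_t)$. We have $\lambda_i+e\ge z-\mu$, and hence $v_i-\lambda_i\le\theta-\mu-z$. Write $G(z')$ for the quantity $G$ of Lemma~\ref{lem:buyer} at price $z'$. Adding $p(z')\mu$ to both sides of~\eqref{eq:drift} gives
\begin{align}
&(1-p(z'))(\theta-\mu-z')^+ +p(z')(z'+\mu-\theta)^+\notag\\
&\qquad\le\delta_i+p(z')\bigl(G(z')+\mu\bigr).\label{eq:two}
\end{align}
At $z'=z$, using $p(z)\le q$, we get
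\begin{equation}\label{eq:under}
(1-q)(v_i-\lambda_i)^+\le\delta_i+p(z)G(z)+q\mu .
\end{equation}
If $q=0$, this already proves~\eqref{eq:claim}.

If $q>0$, let $w$ be as in Alg.~\ref{alg:lc}. Every $z'\in\Gamma$ above $w$ has $p(z')<q/2$, so $\Pr(b_{t,i}>w)<q/2$. Thus $\omega_i=w-e$ is admissible in Lemma~\ref{lem:auction}, and $\omega_i-v_i=w+2\mu-\theta$. Multiplying~\eqref{eq:two} at $z'=w$ by $q/p(w)\le2$ yields
\begin{equation}\label{eq:over}
q\,(\omega_i-v_i)^+\le2\delta_i+qG(w)+2q\mu .
\end{equation}
The update probabilities give $3\,\E d_{t,i}=2p(z)G(z)+qG(w)$. So twice~\eqref{eq:under} plus~\eqref{eq:over} is~\eqref{eq:claim}.

Apart from fees, the regret of task $t$ is at most the loss with respect to the values $v_i$, plus $2\mu(m-|S_t|)$. By Lemma~\ref{lem:auction} with quota $m_t$, by~\eqref{eq:claim} and by $|S_t|\le m$, its expectation is at most
\[
4\mu m+\sum_{i=1}^W\bigl(4\delta_i+3\,\E d_{t,i}\bigr).
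\]
Let $F_i\ge0$ be the total fee paid for worker $i$. The potentials telescope, so $\sum_t d_{t,i}\le C_i-F_i$. Summing over $t$ and adding the fees gives $R(T)\le4\mu mT+\sum_i(7C_i-2\E F_i)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

We need two standard facts, which we prove in the required form.

\begin{Lemma}[Hard sellers]\label{lem:minimax}
Some buyer strategy guarantees $V(\mu)$. For every $\eta>0$, there is a finitely supported distribution over pairs of a model and a deterministic seller, against which every buyer has expected loss at least $V(\mu)-\eta$.
\end{Lemma}
\begin{IEEEproof}
Describe a buyer by its realization plan. This assigns to each transcript that ends with an action the product of the probabilities of the buyer's own actions in it. Plans are characterized by linear equations: the entries of the finitely many actions after an offer sum to the entry of the preceding action, or to $1$ at the start. Hence they form a compact convex subset of a product of copies of $[0,1]$.

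Against a finitely supported distribution over pairs, the expected loss is an affine function of finitely many entries, and so it is continuous. It is also affine in the distribution. For a function that is affine in two arguments from convex sets, and continuous in the first argument on a compact Hausdorff set, Fan's theorem~\cite{Fan} gives $\min\sup=\sup\min$.
\end{IEEEproof}

\begin{Lemma}[Value of the oracle]\label{lem:prophet}
For independent bounded random variables $u_i$ and $\mu\ge0$,
\[
\E\max_{|S|\le m}\sum_{i\in S}u_i\ge\min\Bigl\{\mu m,\ \sum_i\E(u_i-\mu)^+\Bigr\}.
\]
\end{Lemma}
\begin{IEEEproof}
Let $N$ count the indices with $u_j>\mu$, and let $N_{-i}$ count those other than $i$. The maximum is at least
\[
\mu m\,I_{\{N\ge m\}}+\sum_i(u_i-\mu)^+I_{\{N_{-i}<m\}} .
\]
Take expectations, and use independence and $\Pr(N_{-i}<m)\ge\Pr(N<m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
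The upper bound is Theorem~\ref{thm:upper} with $\mu=\mu^*$ and optimal buyers. If $\mu^*=0$, let $\mu\downarrow0$ instead.

For the lower bound, assume $\mu:=\mu^*>0$, and put $\Psi=\mu mT=\sum_iV_i(\mu)$. Take a centralized algorithm with worst-case regret $\bar R$. Run it on $2T$ tasks, with a restart after task $T$. Its expected regret in any randomized scenario is at most $2\bar R$. We build a scenario that interleaves $W$ price games.

\textit{Step 1: The scenario.} For each worker, independently draw a model and a seller from Lemma~\ref{lem:minimax}, and open a price game. Before task $t$, each unfinished game $i$ has a pending offer $(x_i,z_i)$. Let $\mathcal H_t$ consist of all game transcripts, including pending offers and terminations, and all earlier arrivals and decisions. For the unfinished games, define
\begin{align*}
\bar\theta_i&=\E[\theta_{f_i}(x_i)\mid\mathcal H_t],& e_i&=\max\{z_i,\bar\theta_i\},\\
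u_i&=\theta_{f_i}(x_i)-e_i,& g_i&=\E[(u_i-\mu)^+\mid\mathcal H_t].
\end{align*}
Let $g=\sum_ig_i$ and $\phi=\min\{1,\mu m/g\}$, with $\phi=1$ if $g=0$. Each unfinished worker is made available independently with probability $\phi$, with context $x_i$ and price $e_i$. The quota is $m$.

After the algorithm has acted, the game of each available worker advances by one offer.
\begin{itemize}
\item If $i$ is selected, the offer is accepted, with the algorithm's mode and result.
\item If $i$ is not selected and $z_i\ge\bar\theta_i$, the offer is rejected.
\item If $i$ is not selected and $z_i<\bar\theta_i$, the offer is accepted in mode $0$, and the scenario draws the result itself.
\end{itemize}

Given the $W$ pairs, the probability of a history is a product. It has one factor for each game, depending only on that game's pair and transcript, and one factor that does not depend on the pairs. Hence the pairs are independent given $\mathcal H_t$. Moreover, given $\mathcal H_t$, the available set and the algorithm's decision are independent of the pairs.

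\textit{Step 2: One task.} Let $\rho_t$ be the expected regret of task $t$ given $\mathcal H_t$, and let
\[
\psi_t=\E\Bigl[\sum_{i\in S_t}\bigl(e_i-\bar\theta_i+\kappa_i(k_{t,i})\bigr)\Bigm|\mathcal H_t\Bigr]\ge0 .
\]
The algorithm's expected net gain is $-\psi_t$. Apply Lemma~\ref{lem:prophet} to the variables $u_iI_{\{i\in\mathcal W_t\}}$. Since $\phi g\le\mu m$, we get
\begin{equation}\label{eq:rho}
\rho_t\ge\phi g+\psi_t .
\end{equation}
In particular, $\rho_t\ge\mu m$ whenever $\phi<1$.

Next, consider the game loss~\eqref{eq:loss} of an available worker, given $\mathcal H_t$, the available set and the decision. We claim that its expectation is at most
\[
g_i+I_{\{i\in S_t\}}\bigl(e_i-\bar\theta_i+\kappa_i(k_{t,i})\bigr).
\]
If $z_i\ge\bar\theta_i$, this is an equality. If $z_i<\bar\theta_i$, the offer is accepted, and the loss without the fee is
\[
\max\{-\mu,\,z_i-\theta_{f_i}(x_i)\}\le\max\{-\mu,-u_i\}=(u_i-\mu)^+-u_i .
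\]
Here $e_i=\bar\theta_i$, so $u_i$ has conditional mean zero and the claim follows. Thus the expected total game loss during task $t$ is at most $\phi g+\psi_t\le\rho_t$. If $L_i$ is the loss in game $i$ during all $2T$ tasks, then
\begin{equation}\label{eq:games}
\sum_i\E L_i\le2\bar R .
\end{equation}

\textit{Step 3: All tasks.} Let $\gamma$ be the probability that some game is unfinished after $2T$ tasks. A task with $\phi=1$ advances all unfinished games. So on this event at least $T$ tasks have $\phi<1$, and~\eqref{eq:rho} gives
\begin{equation}\label{eq:a}
2\bar R\ge\gamma\Psi .
\end{equation}

Complete each unfinished game with a fresh copy of an optimal buyer. This adds at most $\gamma V_i(\mu)$ to the expected loss in game $i$. The whole behavior in game $i$ is then that of a legitimate randomized buyer, who simulates the algorithm and the other games and uses only the transcript of game $i$. By Lemma~\ref{lem:minimax},
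\[
\E L_i+\gamma V_i(\mu)\ge V_i(\mu)-\eta .
\]
With~\eqref{eq:games}, this gives $2\bar R\ge(1-\gamma)\Psi-W\eta$. Adding~\eqref{eq:a} yields $4\bar R\ge\Psi-W\eta$. Since $\eta>0$ is arbitrary, the proof is complete.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

Constants may depend on $L,\alpha,D$. Let $\epsilon>0$ solve
\begin{equation}\label{eq:eps}
\epsilon^{3+D/\alpha}=\xi(\epsilon+\kappa).
\end{equation}
The solution is unique, because $\epsilon^{3+D/\alpha}/(\epsilon+\kappa)$ increases from $0$ to $\infty$. The expression in the theorem has the order of $\bar\epsilon mT$, where $\bar\epsilon=\min\{\epsilon,1\}$.

\subsection{Upper Bound}
If $\epsilon>1/4$, selecting nobody suffices. Otherwise, let $\mu=4\epsilon$. By Theorem~\ref{thm:upper}, it is enough to find a buyer that guarantees $O(\epsilon mT/W)$. We use a uniform partition as in~\cite{Klos}, and confidence radii in the style of~\cite{MOSS}.

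Partition $[0,1]^D$ into $N=O(\epsilon^{-D/\alpha})$ cubes on which $\theta$ varies by at most $\epsilon$. Each cube is treated separately and discards its data after every $n_0=\lceil T/N\rceil$ of its offers. This creates at most $2N$ epochs in total. Let $J$ be the least integer with $2^J\ge\Lambda/\epsilon^2$, and let
\[
r_j=\sqrt{(\Lambda+J-j)2^{-j}},\qquad 0\le j\le J.
\]
In an epoch, the buyer accepts the first offer and assesses the first $2^J$ accepted offers. It is in stage $j$ while its number of results lies in $[2^j,2^{j+1})$. There it accepts if and only if $z\le\hat\theta_j+r_j-3\epsilon$, where $\hat\theta_j$ is the mean of the first $2^j$ results.

Let $\zeta_j$ be the mean of the first $2^j$ centered results, with missing terms set to zero. Let $Z=\max_j(|\zeta_j|-r_j)^+$. Given the past at the start of the epoch, the Azuma--Hoeffding inequality gives $\Pr(|\zeta_j|>y)\le2\exp(-2^{j+1}y^2)$. Integrating over $y\ge r_j$ and using $2^{-J/2}\le\epsilon$, we get
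\begin{align*}
\E Z&\le\sum_{j=0}^J2^{1-j/2}\exp\bigl(-2(\Lambda+J-j)\bigr)\\
&\le3\epsilon\exp(-2\Lambda)\le\epsilon m/W .
\end{align*}

In stage $j$ we have $|\hat\theta_j-\theta(x)|\le\epsilon+r_j+Z$. So a rejected offer has loss at most $Z$. An accepted offer has loss at most $2(r_j-\epsilon)^++Z$, apart from its fee. Also, $r_J\le\epsilon$, and stage $j<J$ contains at most $2^j$ acceptances. The loss of an epoch is therefore at most
\[
n_0Z+1+\sum_{j<J}2^{j+1}r_j+\kappa2^J=n_0Z+O\Bigl(\frac{\Lambda(\epsilon+\kappa)}{\epsilon^2}\Bigr).
\]
Summing over epochs gives $O(\epsilon mT/W+N\Lambda(\epsilon+\kappa)/\epsilon^2)$. By~\eqref{eq:eps}, this is $O(\epsilon mT/W)$.

\subsection{Lower Bounds}
We use quota $m$ and the common price $1/2$. If $W\ge2m$, we may instead apply the construction to $W-m$ workers, set all prices to zero, and keep $m$ workers of known performance $1/2$ always available. This does not decrease the regret, and replacing $W$ by $W-m$ changes only constants.

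Let $c=\min\{1/20,L/2\}$, $\Delta=c\bar\epsilon$ and $N=\lfloor\bar\epsilon^{-D/\alpha}\rfloor$. Since $\xi\ge1/T$, \eqref{eq:eps} gives $1\le N\le T$. Choose $N$ grid points at mutual distance at least $\bar\epsilon^{1/\alpha}$. Any assignment of values $1/2\pm\Delta$ to them extends to a function in the class: take the minimum of the functions $\theta(x')+L\|x-x'\|^\alpha$ over the chosen points $x'$, and truncate at $1$.

Devote a block of $n=\lfloor T/N\rfloor$ tasks to each point, in which all workers have this context. Signs are independent across workers and blocks. Within a block, call a worker \textit{good} or \textit{bad} according to its sign. It suffices to show regret $\Omega(\Delta mn)$ per block. From $n\le2T\bar\epsilon^{D/\alpha}$ and~\eqref{eq:eps},
\begin{equation}\label{eq:info}
\frac{mn}{W}\cdot\frac{\Delta^3}{\Delta+\kappa}\le2c^2\Lambda .
\end{equation}

We use three observations. First, define the \textit{spending} on a worker as $\Delta$ per selection plus $\kappa$ per assessment in the block. The regret is at least the total spending on bad workers. Second, one result changes the log-likelihood ratio of bad to good by $\pm h$, where $h=\ln\frac{1+2\Delta}{1-2\Delta}\le8\Delta$. For a bad worker, the mean change is $2\Delta h\le16\Delta^2$. Third, let $\rho=m/(4W)$. If $Y$ counts which of $M\le W$ independent events occur, each of probability at least $\rho$, then
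\begin{equation}\label{eq:count}
\E\min\{m,Y\}\ge\tfrac34M\rho .
\end{equation}
To see this, take all probabilities equal to $\rho$, and count an event only if fewer than $m$ others occur. By Markov's inequality, that condition has probability at least $3/4$.

\textit{Adaptive arrivals.} Each worker is good with probability $1/2$. It is withdrawn for the rest of the block once its spending reaches $B=\Delta mn/(32W)$. If at least $W/8$ bad workers are withdrawn in expectation, the regret is at least $WB/8=\Delta mn/256$.

Otherwise, at least $3W/8$ bad workers remain to the end, in expectation. Each has fewer than $K=B/(\Delta+\kappa)$ assessments, and $K\Delta^2\le c^2\Lambda/16$ by~\eqref{eq:info}. Draw each worker's sequence of results in advance. By Doob's $L^2$ inequality, the maximum of a bad worker's log-likelihood ratio over at most $K$ results has expectation at most
\[
16\bigl(K\Delta^2+\sqrt{K\Delta^2}\bigr)\le\Lambda/4 .
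\]
This maximum is nonnegative, so it exceeds $\Lambda$ with probability at most $1/4$. Hence, in expectation, at least $W/4$ workers remain and have final posterior probability at least $1/(1+\exp\Lambda)\ge\rho$ of being good.

The signs are independent given the history, and remaining workers were available throughout the block. By~\eqref{eq:count}, the oracle's expected gain is at least $3\Delta mn/64$. For the algorithm, the first selection of a worker has expected gain zero, and there are at most $B/\Delta$ further selections. So its expected gain is at most $WB=\Delta mn/32$. The regret is at least $\Delta mn/64$.

\textit{Fixed arrivals.} Replace $\Lambda$ by $1$ throughout. All workers are always available, and each is good with probability $\rho$. By~\eqref{eq:count}, the oracle's expected gain is at least $3\Delta mn/16$.

Let $A_i$ be the expected number of assessments of worker $i$ given that it is bad, and let $\bar A$ be the average of the $A_i$. The regret is at least $\frac34(\Delta+\kappa)W\bar A$. We are done if $(\Delta+\kappa)W\bar A\ge\Delta mn$. Otherwise, $\Delta^2\bar A\le2c^2$ by~\eqref{eq:info}.

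By the chain rule and Pinsker's inequality, the expected numbers of selections of worker $i$ given good and given bad differ by at most $n\sqrt{8\Delta^2A_i}$. Since $\rho\le1-\rho$, the algorithm's expected gain is at most
\[
\Delta\rho\,nW\sqrt{8\Delta^2\bar A}\le c\,\Delta mn .
\]
The regret is at least $(3/16-c)\Delta mn$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop}}\label{app:det}

Arrange $r^3$ contexts in $r$ rows of length $r^2$. The class consists of the indicator functions of all sets that are contained in a single row. Each selection reveals $\theta(x)$.

A randomized algorithm selects the worker with probability $r^{-2}$ until it first sees a $1$. In expectation, it selects at most $r^2$ zeros and misses at most $r^2$ ones during this time. Afterwards it knows the row, and it selects in exactly those contexts of that row which are not known to be zero. This costs at most $r^2$ more. Hence $\Rc\le3r^2$.

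For a deterministic algorithm, use price $1/2$ and $\theta\equiv0$. Present each context in turn, until the algorithm selects the worker or the context has appeared $r$ times. This takes at most $T$ tasks, and the worker is unavailable afterwards. If at least half of the contexts in every row lead to a selection, the regret is at least $r^3/4$.

Otherwise, some row has more than $r^2/2$ contexts without a selection. Change $\theta$ to the indicator of these contexts. The algorithm sees the same results and acts in the same way. It now loses $r/2$ on each of these contexts, for a total of at least $r^3/4$. \hfill$\blacksquare$

\end{document}
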